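# Expressibility by (k,l)-forks: local testability of unranked tree languages is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether one can decide that a regular language of ordered unranked trees, or an extraction task, is captured by its (k,l)-forks for some k and l. It shows that local testability in this sense is undecidable, in contrast with the situation for strings and ranked trees. It also shows that the question is decidable for the strict class of (k,l)-contextual languages. There, separation is 2EXPTIME-complete, and doubly exponential parameters are sufficient and sometimes necessary.

## 1 Introduction

A wrapper selects the nodes of interest in the tree of a web page. Raeymaekers, Bruynooghe and Van den Bussche [15] learn wrappers by collecting *(k,l)-forks*, which are fragments of height at most $l$ in which each node keeps at most $k$ consecutive children. A tree is accepted when all its forks have been seen in the examples. The resulting languages are called (k,l)-contextual. The same paper proposes a stronger class, with one set of forks per example, as the counterpart for unranked trees of McNaughton's locally testable languages [10].

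Either method can succeed only if suitable parameters exist. The parameter search of [15] determines whether some $k$ and $l$ fit the examples given so far. It does not tell whether any parameters fit all pages of a domain, or how large they must be. For strings the corresponding question is decidable [4, 10]. Place and Segoufin [13] proved that local testability is also decidable for ranked trees and for unordered unranked trees. Web pages are both ordered and unranked.

The current paper settles the question for forks. Its contributions are the following.

- It is undecidable whether a regular tree language is determined by its (k,l)-forks for some $k$ and $l$. The same holds for the stronger class proposed in [15], and for every class between the two. Hence the parameters have no computable bound. This remains true when forks can recognize the root and the ends of sibling lists (Theorem 1).
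- It is decidable whether two regular tree languages can be separated by a (k,l)-contextual language for some $k$ and $l$. In particular, it is decidable whether a regular extraction task has a correct contextual wrapper. Both problems are 2EXPTIME-complete, and the parameters needed are doubly exponential in the worst case (Theorem 2).

Section 2 describes extraction tasks, and Section 3 defines the language classes. Section 4 proves undecidability. Section 5 discusses related work, and Section 6 treats the contextual class. Sections 7 and 8 give further work and the conclusion.

## 2 Extraction Tasks

We assume that text nodes have been abstracted to a finite alphabet $\Sigma$. A *marked tree* is a tree in which exactly one node carries a marked copy of its label. An *extraction task* is a pair $(P,N)$ of sets of marked trees. In $P$ the marked node is a target, and in $N$ it is not. The task is *regular* if both sets are regular. This holds, for instance, when the pages obey a regular schema and the targets are defined in monadic second-order logic.

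A *contextual wrapper* is a set of (k,l)-forks. It accepts a marked tree if every fork containing the mark belongs to the set. It is *correct* if it accepts all of $P$ and none of $N$.

**Example 1.** Let the pages be lists $\mathtt{ul}(\mathtt{li},\dots,\mathtt{li})$, and let the targets be the items in even positions. Every finite sample is fitted by taking $k$ larger than the longest list. Yet no wrapper is correct, because all items far from both ends have the same forks.

## 3 (k,l)-Testable Tree Languages

### 3.1 Preliminary Definitions

Trees are finite, ordered and unranked, and $\mathcal T(\Sigma)$ is the set of trees over $\Sigma$. The root has depth 1. The *height* of a tree is its largest depth, and its *width* is the largest number of children of a node. Regular languages are given by nondeterministic tree automata.

A *window* of a node with $n$ children is a sequence of $\min(k,n)$ consecutive children. Following [15], the set $R_{k,l}(t)$ of *(k,l)-roots* of $t=f(t_1,\dots,t_n)$ is $\{f\}$ if $l=1$. If $l>1$, it consists of the trees $f(\rho_1,\dots,\rho_m)$ such that $t_{i+1},\dots,t_{i+m}$ is a window and $\rho_j\in R_{k,l-1}(t_{i+j})$ for all $j$. The set $F_{k,l}(t)$ of *(k,l)-forks* consists of the (k,l)-roots of all subtrees of $t$. Both notations extend to sets of trees by union.

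**Proposition 1.** *If $k\le k'$ and $l\le l'$, then $R_{k,l}(t)=R_{k,l}(R_{k',l'}(t))$ and $F_{k,l}(t)=R_{k,l}(F_{k',l'}(t))$.*

*Proof.* The windows for $k$ are exactly the windows for $k$ within the windows for $k'$. The first equation follows by induction on $l$, and the second by a union over subtrees. □

So an inclusion between sets of forks persists when the parameters decrease.

### 3.2 Three Classes of Languages

**Definition 1.** A tree language $L$ is

- *(k,l)-contextual* if $L=\{t\mid F_{k,l}(t)\subseteq G\}$ for some set $G$;
- *(k,l)-multicontextual* if it is a finite union of (k,l)-contextual languages;
- *(k,l)-testable* if $s\in L$ and $F_{k,l}(t)=F_{k,l}(s)$ imply $t\in L$.

We omit "(k,l)" to mean "for some $k$ and $l$".

The second class is the extension proposed in Section 3.2 of [15]. There are finitely many (k,l)-forks, so $L$ is (k,l)-multicontextual exactly when $s\in L$ and $F_{k,l}(t)\subseteq F_{k,l}(s)$ imply $t\in L$. Each class is contained in the next, and each grows with the parameters. For fixed $\Sigma$, $k$ and $l$, each class is a finite and computable list of regular languages, since an automaton can compute the roots and forks of a tree bottom-up.

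**Example 2.** Let $0$, $1$ and $p$ be leaves, and put
$$H_0=\mathtt h(0\,p^k),\qquad H_1=\mathtt h(p^k\,1),\qquad H_{01}=\mathtt h(0\,p^k\,1).$$
For every $l$ we have
$$R_{k,l}(H_{01})=R_{k,l}(H_0)\cup R_{k,l}(H_1).\tag{1}$$
The trees $f(H_0,H_{01},H_1,\dots,H_1)$ and $f(H_0,H_0,H_1,\dots,H_1)$, each with $k+2$ children, have the same forks. Indeed, a fork that reads $H_{01}$ as $H_1$ is found in the second tree one position further to the right.

## 4 Undecidability of Local Testability

The *framed* forks of a tree are its forks after each label has been extended with three bits. These tell whether the node is the root, a first child, or a last child. They play the role of the prefix and suffix tests in the usual definition for strings.

**Theorem 1.** *From a Turing machine $M$ one can compute an automaton for a tree language $L_M$ with the following properties.*

1. *If $M$ halts on the blank tape, then $L_M$ is multicontextual.*
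2. *Otherwise $L_M$ is not testable.*

*The same holds, with another language, when the classes are defined by framed forks.*

The proof uses the shift of Example 2. When the children carry data, the shift forces one tree to contain two consecutive rows of the other in superposition. A local condition on the superposed row then relates two rows that no automaton could compare directly.

This relation is symmetric, and it also admits every mixture of the two rows. Section 4.1 shows that such a relation can still force a computation to advance. Sections 4.2 to 4.4 prove the theorem for ordinary forks, and Section 4.5 treats framed forks.

### 4.1 Computations as Sequences of Slices

**Proposition 2.** *From $M$ one can compute a finite set $\Delta$, distinct elements $\iota,\triangleright\in\Delta$, a set $\Delta_{\rm halt}\subseteq\Delta$ and a map $\varphi:\Delta^2\to\Delta$ with the following properties. First, $\varphi(a,b)=\iota$ if and only if $a=\iota$. Second, define*
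$$X(0,j)=\iota,\quad X(u,0)=\triangleright,\quad X(u,j)=\varphi\big(X(u,j-1),X(u-1,j+1)\big)\qquad(u,j\ge1).$$
*If $M$ halts, then $X(\theta,1)\in\Delta_{\rm halt}$ for some $\theta\ge1$. Otherwise no entry of $X$ is in $\Delta_{\rm halt}$.*

*Proof.* We may assume that $M$ is deterministic, works on tape cells $1,2,\dots$, and halts only by entering a halting state on cell 1. Let $\kappa_1,\kappa_2,\dots$ be its configurations, with the state written in the scanned cell and a halting configuration repeated forever. Using two new symbols, put $\kappa_u(0)=\#$ for $u\ge0$ and $\kappa_0(j)=\circ$ for $j\ge1$. Over the resulting alphabet $\Lambda$ there is a computable rule $\delta$ with
$$\kappa_u(j)=\delta\big(\kappa_{u-1}(j-1),\kappa_{u-1}(j),\kappa_{u-1}(j+1)\big)\qquad(u,j\ge1).$$

Let $\Delta=\Lambda^3\cup\{\iota,\triangleright\}$. Write $\bar z$ for the first component of a triple $z$, and let $\bar z=\circ$ for the other two elements. Put
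$$\varphi(\iota,z)=\iota,\qquad\varphi(\triangleright,z)=(\#,\#,\bar z),\qquad\varphi((a,b,c),z)=(\delta(b,c,\bar z),c,\bar z).$$
By induction, $X(u,j)=(\kappa_u(j-1),\kappa_{u-1}(j-1),\kappa_{u-1}(j))$ for $u,j\ge1$. Let $\Delta_{\rm halt}$ consist of the triples whose third component carries the halting state. □

A *tile* is a triple $y=(\mathrm{ph}(y),a(y),b(y))\in\mathbb Z_6\times\Delta^2$ whose *value* $\mathrm{val}(y)=\varphi(a(y),b(y))$ is not in $\Delta_{\rm halt}$. Its first component is its *phase*. Let $o$ be the tile $(0,\iota,\iota)$. We write $y\to z$ if one of the following holds:

- $\mathrm{ph}(z)=\mathrm{ph}(y)$ and $a(z)=\mathrm{val}(y)$;
- $\mathrm{ph}(z)=\mathrm{ph}(y)-1$, $b(y)=\mathrm{val}(z)$ and $a(y)\ne\iota$.

**Definition 2.** A *slice* of width $n\ge2$ is a word of tiles $y_1\to y_2\to\dots\to y_n$ with $a(y_1)\in\{\triangleright,\iota\}$. Two slices of equal width are *close* if every word that agrees at each position with one of them is a slice. A *drive* of length $K$ is a sequence of slices $w_1,\dots,w_K$ such that

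- $w_1$ starts with $o$;
- consecutive slices are close;
- $\mathrm{ph}(w_{i+3}(1))-\mathrm{ph}(w_i(1))\in\{1,2\}$ for $1\le i\le K-3$.

The drive is *pinned* if all its slices end with $o$.

**Proposition 3.** *Suppose that $M$ halts, and let $B=4\theta+2$. No drive of length $3B+1$ has width $B$, and no pinned drive of that length has width at most $B$.*

*Proof.* A *lift* of a slice $y_1\dots y_n$ assigns to each position an integer *level* $\eta(j)\equiv\mathrm{ph}(y_j)\pmod 6$, such that $\eta(j)-\eta(j+1)\in\{0,1\}$. A lift is determined by any one of its levels.

Consider a drive of length $3B+1$. As $w_1$ starts with $o$, all its tiles have phase 0 and value $\iota$. Give it the lift 0. Pass from each $w_i$ to $w_{i+1}$ by changing the differing tiles one at a time. By closeness, every intermediate word is a slice.

At each change, the lift can be kept fixed at all other positions. Indeed, if the changed position has two neighbors, the difference of their levels lies in $\{0,1,2\}$ and is therefore determined by their phases. The changed level moves by at most 1, because the position has at least one neighbor.

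From $w_i$ to $w_{i+3}$, the level $\eta(1)$ thus changes by an integer in $[-3,3]$ that is congruent to 1 or 2 modulo 6. So it increases, and
$$\eta(1)\ge m\quad\text{at } w_{3m+1}.\tag{2}$$
In a pinned drive of width $n\le B$ we always have $\eta(n)=0$, and hence $\eta(1)<B$. This contradicts (2) for $m=B$.

Now let the width be $B$. Follow the changes until $\eta(1)$ first equals $\theta$. By (2) this happens no later than $w_{3\theta+1}$. Up to that moment all levels are at least $-3\theta$, so $\eta(B)+B>\theta+1$. For each slice $y_1\dots y_B$ in this period, let
$$\Omega=\{(u,j)\mid 1\le j\le B,\ u\ge\eta(j),\ u+j\le\theta+1\}.$$
This finite set contains $(\theta,1)$ and has no point with $j=B$. Define the *future* $\Phi$ of the slice on $\Omega$ by
$$\Phi(\eta(j),j)=\mathrm{val}(y_j),\qquad\Phi(u,j)=\varphi\big(\Phi(u,j-1),\Phi(u-1,j+1)\big)\quad\text{for }u>\eta(j),$$
where $\Phi(u,0)=\triangleright$. The points on the right are in $\Omega$ or in column 0, and $2u+j$ decreases, so $\Phi$ is well defined. For $w_1$ it agrees with $X$.

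We claim that a change preserves $\Phi(\theta,1)$. This is clear at position $B$. Let $y$ and $y'$ be the two tiles exchanged at a position $j<B$, in either order. Let $z$ be their right neighbor, and let $x$ be their left neighbor if $j>1$.

*Suppose that $y$ and $y'$ have the same level.* We show that they have the same value, so that $\Phi$ is unchanged. If $z$ has that level too, both values are $a(z)$. Otherwise $b(y)=b(y')=\mathrm{val}(z)$, and neither $a(y)$ nor $a(y')$ is $\iota$. Three cases remain.

- If $j=1$, then $a(y)=a(y')=\triangleright$.
- If $x$ has the same level as $y$, then $a(y)=a(y')=\mathrm{val}(x)$.
- If $x$ is higher, both values are $b(x)$.

*Suppose that $y$ has level $u-1$ and $y'$ has level $u$.* Then $z$ has level $u-1$ and $x$ has level $u$. Hence $\mathrm{val}(y')=\varphi(\mathrm{val}(x),\mathrm{val}(z))$, with $\triangleright$ in place of $\mathrm{val}(x)$ if $j=1$. This is the value that the future of the slice containing $y$ gives to $(u,j)$, if that point is in its domain. So the future of the slice containing $y'$ is a restriction of the future of the slice containing $y$.

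This proves the claim. At the end of the period, $\mathrm{val}(y_1)=\Phi(\theta,1)=X(\theta,1)\in\Delta_{\rm halt}$. No tile has such a value. □

**Proposition 4.** *Suppose that $M$ does not halt, and let $K\ge1$. There are slices $w_i$, indexed by the integers $i\le K$, such that consecutive slices are close, all end with $o$, and $w_i=o\dots o$ for $i\le1$. Moreover, for $i\ge0$ the first tile of $w_i$ has phase $\lfloor i/2\rfloor\bmod 6$.*

*Proof.* Put $\tau(0,j)=o$ and $\tau(u,j)=(u\bmod6,\,X(u,j-1),\,X(u-1,j+1))$ for $u\ge1$. This is a tile with value $X(u,j)$. We have $\tau(u,j)\to\tau(u,j+1)$. For $u\ge1$ we also have $\tau(u,j)\to\tau(u-1,j+1)$, because $X(u,j-1)\neq\iota$.

Let $g(m)=\max(0,\lfloor m/2\rfloor)$, and put $w_i(j)=\tau(g(i-j+1),j)$ for $1\le j\le K+1$. If $|i-i'|\le1$, then $g(i-j+1)-g(i'-j)\in\{0,1\}$. So the words are slices, and consecutive ones are close. The other properties follow directly from the formula. □

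### 4.2 The Language

We use the following grammar, in which $0$, $1$, $p$ and the tiles are leaves.

| sort | form |
|---|---|
| page | `ul`(one or more entries) |
| entry | `li`(head, table) |
| table | `table`(one or more lines) |
| line | `tr`(head, row) |
| row | `td`(cell, row) or `td`(cell, cell) |
| head | `h`(a nonempty word over $0,1,p$) |
| cell | `c`(a nonempty word of tiles) |

Pages and tables are called *lists*. Their children are *items*, each with a head and a *body*. A row is read as a sequence of at least two cells. A head or cell *contains* the labels of its children.

A tree is *valid* if it is one of the leaves or has one of these sorts, and the following conditions hold throughout it.

- **(V1)** In a list, only the first two heads may contain 0.
- **(V2)** If a cell of a row contains $y$ and the next cell contains $z$, then $y\to z$. The last cell of a row contains no tile other than $o$.
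- **(V3)** Each tile $y$ in the first cell of a line has $a(y)\in\{\triangleright,\iota\}$. If the head of the line contains 0, then $y=o$.
- **(V4)** If the first cells of lines $i$ and $i+3$ of a table contain $y$ and $z$ respectively, then $\mathrm{ph}(z)-\mathrm{ph}(y)\in\{1,2\}$.

Every violation of the grammar or of these conditions involves at most four consecutive children of any node, and at most five consecutive depths. It is therefore displayed by a (4,5)-fork that occurs in no valid tree. So the valid trees form a (4,5)-contextual language.

An *anchor* of a list is an index $i$ such that head $i$ contains 0 and head $i+1$ contains 1. By (V1):

**(A)** *A valid list has at most two anchors, and if it has two, they are consecutive.*

A list with two anchors is *double*. A page is *bad* if it has an anchor $i$ such that the tables of entries $i$ and $i+1$ are both double.

**Definition 3.** $L_M$ is the set of valid trees that are not bad pages.

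This definition is first-order in the child and next-sibling relations. Hence an automaton for $L_M$ can be computed.

### 4.3 The Halting Case

Assume that $M$ halts, and fix $k=3B+2$. Write $t\sqsubseteq_l s$ for $R_{k,l}(t)\subseteq R_{k,l}(s)$.

**Proposition 5.** *Let $t\sqsubseteq_{l+2}s$ be valid lists, with $l\ge2$. Let $i$ be an anchor of $t$, and suppose that $t$ has an item $i+d$, where $1\le d<k$. For $0\le e\le d$, let $\rho_e$ be a (k,l)-root of body $i+e$ of $t$. Then $s$ has an anchor $j$ such that each $\rho_e$ is a (k,l)-root of body $j+e$ of $s$.*

*Proof.* Choose a window containing items $i,\dots,i+d$. Extend it to a $(k,l+2)$-root of $t$ that shows 0 in head $i$, shows 1 in head $i+1$, and shows each $\rho_e$. This is also a root of $s$. □

**Proposition 6.** *Let $t\sqsubseteq_{B+4}s$ be valid tables. If $t$ is double, then so is $s$.*

*Proof.* Let $i$ and $i+1$ be the anchors of $t$. First suppose that $t$ has no line $i+k-1$. By (V1) we have $i=1$, so $t$ has fewer than $k$ lines. A root of $t$ can then be a root of $s$ only by showing all lines of $s$. Hence $s$ has the same two anchors.

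Now suppose that $t$ has a line $i+k-1$. By Proposition 5, $s$ has an anchor $j$. Assume that it has no other. Write $t_x$ and $s_x$ for the rows in line $x$. Proposition 5, applied to both anchors of $t$, gives
$$t_{i+e}\sqsubseteq_{B+2}s_{j+e}\quad\text{and}\quad t_{i+e+1}\sqsubseteq_{B+2}s_{j+e}\qquad(0\le e\le k-2).\tag{3}$$

A $(k,B+2)$-root of a row shows all its `td` and `c` nodes down to depth $B+2$. It can also show any chosen tile in any of the first $B$ cells. So either all rows in (3) have the same number $n\le B$ of cells, or they all have more than $B$ cells, in which case we put $n=B$. Moreover, in each relation in (3), the tiles in each of the first $n$ cells on the left are contained in the corresponding cell on the right.

For $1\le e\le k-1$, form $w_e$ by choosing one tile from each of the first $n$ cells of $t_{i+e}$. For $e\le k-2$, the row $s_{j+e}$ contains both $w_e$ and $w_{e+1}$, cell by cell. By (V2) and (V3) in $s$, these two words are close slices. Head $i+1$ of $t$ contains 0, so $w_1$ starts with $o$. By (V4) in $t$, the sequence is a drive of length $3B+1$.

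If the rows have at most $B$ cells, the drive is pinned. Otherwise it has width $B$. Both cases contradict Proposition 3. □

**Proposition 7.** *$L_M$ is $(k,B+6)$-multicontextual.*

*Proof.* Let $s\in L_M$ and $F_{k,B+6}(t)\subseteq F_{k,B+6}(s)$. Then $t$ is valid. Suppose that $t$ is a bad page, with anchor $i$ and double tables $T,T'$ in entries $i,i+1$. In a valid tree the label `ul` occurs only at the root. So $s$ is a page and $t\sqsubseteq_{B+6}s$.

Let $S_1,S_2,\dots$ be the tables of $s$, and abbreviate $R_{k,B+4}$ to $R$. By Proposition 5,
$$R(T)\times R(T')\ \subseteq\bigcup_{j\text{ an anchor of }s}R(S_j)\times R(S_{j+1}).\tag{4}$$
By Proposition 6, a valid table that is not double lacks some root of $T$ and some root of $T'$. Thus, if $s$ had a single anchor $j$, both $S_j$ and $S_{j+1}$ would be double, and $s$ would be bad. By (A), the anchors of $s$ are therefore $j$ and $j+1$ for some $j$.

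If $S_{j+1}$ is not double, choose $\rho\in R(T)$ and $\rho'\in R(T')$ outside $R(S_{j+1})$. If $S_{j+1}$ is double, then neither $S_j$ nor $S_{j+2}$ is double, since $s$ is not bad. In that case choose $\rho\in R(T)\setminus R(S_j)$ and $\rho'\in R(T')\setminus R(S_{j+2})$. In both cases $(\rho,\rho')$ contradicts (4). Hence $t\in L_M$. □

### 4.4 The Non-Halting Case

Assume that $M$ does not halt, and fix any $k\ge4$. Write $t\sqsubseteq s$ if $R_{k,l}(t)\subseteq R_{k,l}(s)$ for every $l$. If $t_i\sqsubseteq s_i$ for all $i$, then $f(t_1,\dots,t_n)\sqsubseteq f(s_1,\dots,s_n)$.

Put $\nu=2$ and $m=k+2$. For a sequence $\mathbf b=(b_1,\dots,b_m)$ of bodies, let $E(\mathbf b)$ be the list with these bodies whose first $\nu$ heads are $H_0$ and whose other heads are $H_1$. Let $D(\mathbf b)$ be the same list with head $\nu$ replaced by $H_{01}$. Then $E(\mathbf b)$ has the single anchor $\nu$, and $D(\mathbf b)$ has the anchors $\nu-1$ and $\nu$.

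**Proposition 8.** *If $b_i\sqsubseteq b'_i$ for $i\le m$ and $b_i\sqsubseteq b'_{i+1}$ for $i<m$, then $D(\mathbf b)\sqsubseteq E(\mathbf b')$.*

*Proof.* Take a root of $D(\mathbf b)$. If it omits head $\nu$, or shows a root of $H_0$ there, then it is a root of $E(\mathbf b')$ through the same window. Otherwise, by (1), it shows a root of $H_1$ there. Its window contains item $\nu$, so it does not contain item $m$. Moving the window one position to the right exhibits it as a root of $E(\mathbf b')$. □

**Proposition 9.** *There are pages $U\in L_M$ and $U'\notin L_M$ with $F_{k,l}(U)=F_{k,l}(U')$ for every $l$.*

*Proof.* Take the slices of Proposition 4 with $K=m$. For $1\le i\le m$, define rows $t_i$ and $s_i$ as follows. With $y=w_{i-\nu}(j)$ and $z=w_{i-\nu+1}(j)$, cell $j$ of $t_i$ is $\mathtt c(z^k)$ and cell $j$ of $s_i$ is $\mathtt c(y^kz^k)$. Then $t_i\sqsubseteq s_i$ and $t_i\sqsubseteq s_{i+1}$. By Proposition 8,
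$$T:=D(t_1,\dots,t_m)\ \sqsubseteq\ S:=E(s_1,\dots,s_m).$$

Both tables are valid. Condition (V1) is clear. Conditions (V2) and (V3) follow from Proposition 4, as the lines with 0 in their head hold only slices of index at most 1. For (V4), the slices in lines $i$ and $i+3$ have indices that differ by 2, 3 or 4, so their first phases differ by 1 or 2. The only negative index is that of $w_{-1}$ in $s_1$, and it can be ignored because $w_{-1}=w_0$.

Let $\mathbf b$ consist of $\nu$ copies of $T$ followed by $m-\nu$ copies of $S$. Put $U=E(\mathbf b)$ and $U'=D(\mathbf b)$. The table $T$ is double and $S$ is not. So $U$ is valid and not bad, whereas the anchor $\nu-1$ makes $U'$ bad.

We have $U\sqsubseteq U'$ by (1), and $U'\sqsubseteq U$ by Proposition 8. Every proper subtree of $U$ occurs in $U'$. The only proper subtrees of $U'$ that might not occur in $U$ are $H_{01}$ and $\mathtt{li}(H_{01},T)$. By (1) and $T\sqsubseteq S$, their roots are roots of $H_0$, $H_1$, $\mathtt{li}(H_0,T)$ or $\mathtt{li}(H_1,S)$. All four occur in $U$. □

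Propositions 1, 7 and 9 prove Theorem 1 for ordinary forks.

### 4.5 Framed Forks

We make three changes to validity.

- With a new leaf $q$, the children of a head or cell form a nonempty concatenation of blocks from $p^+xq^+$. In each block, $x$ is 0 or 1 for a head, and a tile for a cell.
- Condition (V1) becomes: a head containing 1 is never directly followed by a head containing 0.
- Condition (V4) is required only if head $i$ contains 1.

Framed forks can check the first condition. It says that the first child is $p$, the last is $q$, and adjacent children have the form $pp$, $px$, $xq$, $qq$ or $qp$. So validity is still contextual.

Every head now contains 0 or 1. Hence, after a head containing 1, all heads contain 1 and none contains 0. This gives (A).

**The halting case.** In Proposition 6, all heads from $i+1$ onwards contain 1, so (V4) applies to the drive constructed there. Only the case in which $t$ has no line $i+k-1$ needs a new argument. The last window of $t$ then contains lines $i$, $i+1$ and $i+2$. A framed root using this window must use the last window of $s$. So both anchors reappear in $s$, at the same distances from the end. The rest of Section 4.3 is unchanged.

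**The non-halting case.** For a head or cell that is to hold a nonempty set $Z$ of digits or tiles, use the children $vv$, where $v=\prod_{x\in Z}p^kxq^k$. Its framed windows are the initial $p^k$, the final $q^k$, the windows within $q^kp^k$, and the windows containing some $x\in Z$. Its set of roots is therefore the union of those for the singletons $\{x\}\subseteq Z$. This gives (1) and the required inclusions between cells.

Put $\nu=k+1$ and $m=2k+2$. A window containing item $\nu$ now avoids the first and last items, also after it is moved one position to the right. So Proposition 8 holds. In Proposition 9, lines with 1 in their head hold only slices of positive index, so (V4) holds as before. The rest of that proof is unchanged. This completes the proof of Theorem 1. □

**Corollary 1.** *For ordinary and for framed forks, the following hold.*

1. *Membership of a regular tree language in any class between the multicontextual and the testable languages is undecidable. So is separability of two regular languages by such a class.*
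2. *For these two classes themselves, membership is complete for the recursively enumerable sets, and the parameters have no computable bound.*

*Proof.* The language $L_M$ belongs to such a class exactly when $M$ halts. Membership is separability from the complement. For fixed $k$ and $l$, membership in either of the two classes is decidable (Section 3.2). This gives recursive enumerability, and a computable bound would give decidability. □

## 5 Related Work

### 5.1 String Languages

Local testability of regular string languages was shown decidable by Brzozowski and Simon [4] and by McNaughton [10]. Separation is decidable as well, and Place, van Rooijen and Zeitoun [12] obtain it by bounding the length of the factors. Corollary 1 shows that these results do not extend to forks.

Our slices are walks in a finite digraph that change one letter at a time. Wrochna [19] simulates space-bounded machines with such walks, and studies their winding in [20]. Related undecidability results for homshifts appear in [6]. Two classical ideas also enter Proposition 3. One is the use of phase counters to run a cellular automaton asynchronously [11]. The other is Post's observation that backward steps are harmless in a deterministic computation [14].

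### 5.2 Tree Languages

The closest result is that of Place and Segoufin [13], revisited by Straubing [18]. Benedikt and Segoufin [2] treat the variant with threshold counting, and [17] studies forks of unbounded width. In these works each node has one neighborhood type of a given depth. With (k,l)-forks a node has many partial views, and different views may be matched at different places of another tree. Theorem 1 rests on this difference. Other undecidable questions about regular tree languages include separability by deterministic tree-walking automata [3] and XML-streamability [1]. Our reduction uses neither.

Section 6 treats the existence of parameters as a boundedness problem. The theory of regular cost functions on finite trees [9] offers a general route to the decidability of such problems. To obtain the exact complexity we give a direct construction, which adapts the clocks of Colcombet, Kuperberg and Lombardy [8] to two directions. The lower bound uses checks hidden from one player, as in Reif's games of incomplete information [16].

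## 6 Deciding Whether Parameters Exist

Call $(P,N)$ *(k,l)-separable* if some (k,l)-contextual language contains $P$ and is disjoint from $N$. Equivalently, no $t\in N$ has $F_{k,l}(t)\subseteq F_{k,l}(P)$. The pair is *separable* if this holds for some $k$ and $l$.

Every (k,l)-fork is its own (k,l)-root. Hence an extraction task $(P,N)$ has a correct contextual wrapper with parameters $k,l$ exactly when $(P\cup\mathcal T(\Sigma),N)$ is (k,l)-separable. Here $\mathcal T(\Sigma)$ consists of the unmarked trees.

We use stepwise automata [5], which are polynomially equivalent to the usual nondeterministic automata for unranked trees. Such an automaton has a set $Q$ of states, some of them final, a set $I_f\subseteq Q$ for each label $f$, and a set of transitions in $Q^3$. For $Y,Z\subseteq Q$, let $Y\cdot Z$ be the set of $q$ such that $(y,z,q)$ is a transition for some $y\in Y$ and $z\in Z$. If each $t_i$ reaches the set of states $Z_i$, then $f(t_1,\dots,t_n)$ reaches $I_f\cdot Z_1\cdots Z_n$, evaluated from the left.

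**Theorem 2.** *Separability of regular tree languages is 2EXPTIME-complete. If $P$ and $N$ have automata with $n$ and $n'$ states and are separable, then they are separable with $k=l\le n'\,2^{O(2^n)}$. There are separable instances of size polynomial in $m$ that require $l\ge2^{2^m}$. The same statements hold for the existence of a correct contextual wrapper for a regular task.*

### 6.1 Algorithm

**Patterns.** A *pattern* is a tree whose nodes are declared *open* or *closed*. A tree *matches* $\pi=f(\pi_1,\dots,\pi_j)$ if its root has label $f$ and has $j$ consecutive children matching $\pi_1,\dots,\pi_j$. If the root of $\pi$ is closed, these must be all the children. A pattern *occurs* in a tree if some subtree matches it. It is *forbidden* if it occurs in no tree of $P$. A tree is *$m$-clean* if no forbidden pattern of width and height at most $m$ occurs in it.

**Proposition 10.** *If $t$ is $m$-clean, then $F_{m,m}(t)\subseteq F_{m,m}(P)$. If $F_{m+1,m+1}(t)\subseteq F_{m+1,m+1}(P)$, then $t$ is $m$-clean.*

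*Proof.* In an $(m,m)$-fork $\rho$, declare open the nodes at depth $m$ and the nodes with $m$ children, and close the others. A tree matches this pattern exactly when $\rho$ is one of its $(m,m)$-roots. This gives the first statement.

A tree matches a pattern of width and height at most $m$ exactly when one of its $(m+1,m+1)$-roots does. This follows by induction on the pattern. Indeed, any $j\le m$ consecutive children lie in a window, and a window has length $j\le m$ only if the node has exactly $j$ children. The second statement follows. □

Let $[\pi]$ be the set of states of the automaton for $P$ that are reached by trees matching $\pi$. Let $Q_r$ be the set of states reached by some tree. Let $Y^*$ be the least superset of $Y$ with $Y^*\cdot Q_r\subseteq Y^*$. Then
$$[\pi]=\begin{cases}I_f\cdot[\pi_1]\cdots[\pi_j]&\text{if the root of $\pi$ is closed,}\\ (I_f^*\cdot[\pi_1]\cdots[\pi_j])^*&\text{if it is open.}\end{cases}\tag{5}$$
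The pattern is forbidden exactly when $[\pi]$ contains no state that an accepting run assigns to a subtree. These states, and $Q_r$, are computable in polynomial time.

**Clocks.** In a *clocked* tree, each node has two extra bits, indicating a *vertical tick* and a *horizontal tick*. The tree is *$m$-sparse* if vertical ticks on a downward path are at distance at least $m$, and horizontal ticks among siblings are at least $m$ positions apart.

An occurrence of a pattern is *short* if each downward path in it has at most one vertical tick, and each group of siblings in it has at most one horizontal tick.

A nondeterministic automaton with $O(2^n)$ states can guess a short occurrence and verify by (5) that the pattern is forbidden. It stores one subset of $Q$ and a constant amount of information about the guess and the ticks. Complement it by the subset construction, and take the product with the automaton for $N$.

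This gives an automaton $\mathcal C$ with $c\le n'\,2^{O(2^n)}$ states. It accepts the clocked versions of trees of $N$ that have no short occurrence of a forbidden pattern. We let each state record the two bits at the root of the trees that reach it.

**Proposition 11.** *If $\mathcal C$ accepts an $m$-sparse tree, then $N$ contains an $m$-clean tree. If $N$ contains a $2m$-clean tree, then $\mathcal C$ accepts an $m$-sparse tree.*

*Proof.* In an $m$-sparse tree, every occurrence of width and height at most $m$ is short. This proves the first statement. For the second, put vertical ticks at the depths divisible by $m$, and horizontal ticks at the sibling positions divisible by $m$. Every short occurrence then has width and height less than $2m$. □

**Fixed points.** A word of states of $\mathcal C$ is *$m$-spaced* if its horizontal ticks are at least $m$ positions apart. For a set $Y$ of states, consider the states in $I_f\cdot\{q_1\}\cdots\{q_j\}$, where $f$ is any label and $q_1\dots q_j$ is any $(c+1)$-spaced word over $Y$, possibly empty. Let $\mathrm{Up}_1(Y)$ consist of those with a vertical tick, and $\mathrm{Up}_0(Y)$ of the others.

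Both operators are monotone. They are computable in time polynomial in the size of $\mathcal C$, by a reachability search with a counter bounded by $c+1$.

Between two consecutive ticks of a $(c+1)$-spaced word, a run repeats a state on a factor without ticks. This factor can be pumped. So every state in $\mathrm{Up}_0(Y)\cup\mathrm{Up}_1(Y)$ has an $m$-spaced witness over $Y$ for every $m$.

Put $Y^{(0)}=Y$ and $Y^{(i+1)}=Y\cap\mathrm{Up}_0(Y^{(i)})$. This sequence decreases and is constant from $i=c$ on. Hence $Y^{(c)}\subseteq Y^{(i)}$ for all $i$.

**Algorithm 1** (Deciding separability)

1. Construct $\mathcal C$, and set $G:=\emptyset$.
2. Repeat $G:=G\cup\mathrm{Up}_0(G)\cup\mathrm{Up}_1(G^{(c)})$ until $G$ is stable.
3. If $G$ contains a final state, answer "not separable". Otherwise return $k=l=2c+3$.

**Proposition 12.** *Every state reached by a $(c+1)$-sparse tree is in $G$. Every state in $G$ is reached by an $m$-sparse tree for every $m$.*

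*Proof.* We prove the first statement by induction on the tree. We prove at the same time that the state is in $G^{(i)}$ if there is no vertical tick at depth at most $i$.

The states of the children form a $(c+1)$-spaced word over $G$. If the root has no vertical tick, its state is in $\mathrm{Up}_0(G)\subseteq G$. If moreover there is no vertical tick at depth at most $i$, where $i\ge1$, then the children have states in $G^{(i-1)}$. So the state of the root is in $G^{(i)}$. If the root has a vertical tick, the next $c$ depths have none. The children then have states in $G^{(c)}$, and the state of the root is in $\mathrm{Up}_1(G^{(c)})\subseteq G$.

For the second statement, let $Y$ be the set of states reached by $m$-sparse trees for every $m$. Taking $m$-spaced witnesses shows that $\mathrm{Up}_0(Y)\subseteq Y$. In the same way, by induction on $i$, each state of $Y^{(i)}$ is reached for every $m$ by an $m$-sparse tree with no vertical tick at depth at most $i$.

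Since $Y^{(c)}\subseteq Y^{(m)}$, we can place such trees, with $i=m$, below a root with a vertical tick. The result is $m$-sparse, so $\mathrm{Up}_1(Y^{(c)})\subseteq Y$. By monotonicity, $G\subseteq Y$. □

Suppose that $G$ contains a final state. By Propositions 12 and 11, $N$ contains an $m$-clean tree for every $m$. By Propositions 10 and 1, the pair is not separable.

Suppose that $G$ contains no final state. Then $\mathcal C$ accepts no $(c+1)$-sparse tree, so $N$ contains no $(2c+2)$-clean tree. By Proposition 10, the parameters $k=l=2c+3$ separate.

The running time is polynomial in the size of the input and in $n'\,2^{O(2^n)}$. This proves the upper bounds of Theorem 2.

**Corollary 2.** *Whether a regular tree language is contextual is decidable in doubly exponential time.*

*Proof.* Take $N$ to be the complement of $P$, so that $n'\le2^n$. □

### 6.2 Lower Bounds

Let $W$ be a nondeterministic string automaton over an alphabet $\Gamma\times\{0,1\}^2$. For $m\le\omega$, a labeling $\lambda:\{0,1\}^{<m}\to\Gamma$ is *safe of depth $m$* if, for all $d,x\in\{0,1\}^m$, the automaton has a run on the word with $i$-th letter
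$$(\lambda(d_1\dots d_{i-1}),\,d_i,\,x_i).$$
The labels may depend on the directions $d$, but not on the bits $x$. By König's lemma, a safe labeling of depth $\omega$ exists exactly when safe labelings of all finite depths exist.

**Proposition 13.** *It is 2EXPTIME-hard to decide whether $W$ has safe labelings of all finite depths. There are automata of size polynomial in $m$ that have a safe labeling of depth $2^{2^m}$, but not of every finite depth.*

*Proof.* Every problem in 2EXPTIME is decided by an alternating machine that always halts and uses exponential space [7]. We put the machine in the following form.

- Configurations have length $2^n$, with $n$ polynomial in the input length, and begin and end with fixed symbols.
- In each step the existential player chooses a bit $e$, and then the universal player chooses a bit $d$.
- Each symbol of the next configuration is determined by $e$, $d$ and the three symbols around its position.
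- Halting configurations repeat.

The input is accepted exactly when the existential player can avoid the rejecting state forever.

We encode plays along branches. A *block* is an $n$-bit address, least significant bit first, followed by one letter holding a configuration symbol and a bit $e$. An infinite branch is *correct* if its labels form blocks such that

- the addresses run cyclically through $0,\dots,2^n-1$, and each cycle spells a configuration;
- the first configuration is the initial one, and none is rejecting;
- each later configuration is the successor of the previous one, for the bit $e$ in the last letter of the previous one and the direction $d$ taken at that letter.

A winning strategy gives a labeling with all branches correct. Conversely, such a labeling gives a winning strategy, by fixing all irrelevant directions to 0.

We construct $W$ so that a branch is correct exactly when $W$ has a run on it for every $x$. It performs three checks in parallel.

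1. It checks deterministically the block format, the first address, the initial configuration, and the absence of the rejecting state.
2. If the first position with $x_i=1$ holds an address bit, it uses the carry to check the corresponding bit $n+1$ positions later.
3. It considers the first two blocks whose first position has $x_i=1$. If they lie in consecutive configurations, it demands that their addresses differ, or that the second holds the symbol prescribed for the cell of the first. To verify a difference, it guesses the index of a differing bit.

Each check needs polynomially many states. Taken over all $x$, the second check enforces all addresses, and the third then enforces all transitions. On a correct branch all checks can succeed. This proves hardness.

For the last statement, take $n=m+1$ and a deterministic machine that counts through all binary contents of its tape and then rejects. The encoding of its computation passes all checks until the rejecting state appears. □

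We now turn $W$ into two tree languages. A *switch* is a node $\mathtt{sw}$ whose children are leaves from $\{0,1,p\}$. Consider the trees $r(t)$, where
$$t::=\bot\mid\top\mid\gamma(\sigma,\sigma',t_0,t_1),\qquad\gamma\in\Gamma,\quad\sigma,\sigma'\text{ switches}.$$
Let $N$ consist of those without $\top$ in which the children of every switch form a word in $0p^*1$.

Let $P_1$ consist of those on which the following walk succeeds. Start at the root of $t$. At a node $\gamma(\sigma,\sigma',t_0,t_1)$, fail if either switch contains both 0 and 1. Otherwise let $d=1$ if $\sigma$ contains 1, and $d=0$ if it does not. Obtain $x$ from $\sigma'$ in the same way. Output $(\gamma,d,x)$ and continue in $t_d$. The walk succeeds if it ends in $\top$ and $W$ has a run on the output.

Let $P$ be the union of $P_1$ and the set of all trees without the label $r$. These languages have automata of size polynomial in $W$.

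**Proposition 14.** *If there is a safe labeling of depth $l$, then $(P,N)$ is not (k,l)-separable for any $k$. If $(P,N)$ is not $(5,m+3)$-separable, then there is a safe labeling of depth $m$.*

*Proof.* For the first statement we may assume $k\ge5$. Represent the labeling by a tree of $N$ with all switches equal to $\mathtt{sw}(0p^k1)$. Its forks without $r$ belong to $F_{k,l}(P)$.

Let $\rho$ be one of its (k,l)-roots. Reduce each switch to the window shown by $\rho$, or to any window if $\rho$ shows none. Replace each $\bot$ by $\top$; these leaves lie too deep to appear in $\rho$. The new tree still has the root $\rho$, and it is in $P_1$ by safety. So all forks of the original tree are in $F_{k,l}(P)$.

For the second statement, take a tree of $N$ all of whose $(5,m+3)$-roots are roots of trees in $P_1$. Let $d,x\in\{0,1\}^m$. Choose a root in which, at the $i$-th $\Gamma$-node along the branch $d$, the two switches show the digits $d_i$ and $x_i$. This is possible by taking first or last windows.

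Consider a tree of $P_1$ with this root. The switches on its walk do not contain both digits, so the walk reads $d_i$ and $x_i$ at step $i$. It cannot meet $\bot$, and the chosen root contains no $\top$. Thus the branch has at least $m$ nodes labeled in $\Gamma$, and $W$ has a run on the corresponding word. As $d$ and $x$ were arbitrary, the tree of $N$ carries a safe labeling of depth $m$. □

The class 2EXPTIME is closed under complement. So Propositions 13 and 14 give both lower bounds of Theorem 2. Regarding $r$ as a marked label gives the same bounds for the extraction task $(P_1,N)$. This completes the proof of Theorem 2. □

## 7 Further Work

The languages $L_M$ contain trees of unbounded height, and both parameters grow with the running time of $M$. We have not determined whether testability is decidable for languages of bounded height, or when one parameter is fixed. It would also be useful to identify forms of schemas for which the parameters of Theorem 2 are polynomial. The experiments in [15] needed only small values.

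## 8 Conclusion

We have studied whether the forks of a tree can express a given regular language or extraction task. For the contextual languages used in wrapper induction, the existence of parameters is 2EXPTIME-complete, and a parameter search can stop at a doubly exponential bound. Once finite unions are allowed, the question is undecidable and no computable bound exists. In particular, the decidability of local testability does not carry over from strings and ranked trees to the forks of ordered unranked trees.
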